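# Per-Slot Truthfulness Is Nearly Free in Stochastic Incentivized Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentivized online learning (IOL), a principal pays $N$ agents with private, changing costs to pull $K$ stochastic arms. Wang, Gao and Huang made one learning algorithm, UCB, truthful in every slot. We do this for every algorithm, under arbitrary i.i.d. per-arm feedback.

Let $m=\min(N,K)$ and $\varepsilon\in(0,1]$. Without utilization caps, an algorithm that sees the costs and has welfare regret $R$ on an instance becomes a mechanism with regret at most $(1+\varepsilon)R+30mK/\varepsilon$ on that instance. The additive term does not depend on the horizon $T$. Over our whole model, which allows drifting cost distributions and uninformative feedback, it is optimal up to a factor $O(m)$. With caps and i.i.d. costs, a second reduction adds $O((N+K)^2\ln((N+K)T)/\varepsilon)$ to both regret and violation, and a further $\varepsilon$ times their sum to the regret. As in the original model, agents maximize their payoff in the current slot.

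## I. Introduction

### A. Background and Motivation

The IOL framework [1] asks whether a principal who must act through selfish agents can learn as well as one who commands them and knows their costs. The mechanism in [1] combines UCB with a VCG auction and has regret $\tilde O(\sqrt T)$. It works because UCB maximizes a bid-independent score minus cost.

Learning algorithms need not have this form. Suppose that one agent controls two arms, and arm 2 reveals information about arm 1. A learner might buy that information only when arm 1 is cheap enough to matter, pulling arm 2 if $c_1+c_2\le1$ and idling otherwise. It then pulls at costs $(0,0.6)$ and idles at $(1,0.4)$. No payments make this truthful. Restricting the principal to optimistic algorithms is also costly, since they can be arbitrarily far from instance-optimal when arms are related [2].

We therefore ask how much truthfulness costs compared with an *arbitrary* learner.

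### B. Main Results and Key Contributions

All results concern per-slot truthfulness and finitely many stochastic arms.

- **A universal reduction.** Without caps, regret $R$ becomes at most $(1+\varepsilon)R+30mK/\varepsilon$ on every instance (Theorem 2). For fixed $N,K$ and i.i.d. costs, truthfulness thus preserves bounded regret, the leading term of a growing minimax regret, and every instance-dependent coefficient of $\ln T$ (Corollary 1).
- **A converse.** With drifting cost distributions and uninformative feedback, every truthful mechanism can be forced to lose $(1+\varepsilon)R+\Omega(K/\varepsilon)$ (Theorem 3).
- **Fairness.** With the caps and i.i.d. costs of [1], the regret and violation of any algorithm transfer to a truthful mechanism, up to an $\varepsilon$-fraction of their sum and a term logarithmic in $T$ (Theorem 4).

The difficulty is that the mechanism cannot obey the algorithm, yet must supply the observations that the algorithm requests. We learn prices that imitate the algorithm's choices and keep a stock of unread observations. A bonus on the prices replenishes the stock, and its welfare cost is charged to the algorithm's own regret.

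Sections II–V give related works, the model, the mechanisms and the theorems. The proofs are arranged in five appendices:

- Appendix A proves Theorem 1.
- Appendix B proves Theorem 2, Corollary 1 and Proposition 1.
- Appendix C proves Theorem 3.
- Appendix D proves Theorem 4.
- Appendix E contains two lemmas needed in Appendices B and D.

## II. Related Works

### A. Learning with Incentives

The closest reduction is that of Scheid et al. [3]. Their principal runs any multi-armed bandit algorithm through one agent whose preferences are fixed. A binary search learns those preferences at cost $O(K\log T)$, after which the agent can be made to obey. Our costs are redrawn in every slot, so the private information is never exhausted. Mansour et al. [4] give a black-box reduction without money, under a common prior.

Truthful bandit auctions [5]–[8] treat private values that persist over time. That is a different incentive constraint, and the transformation in [7] needs an algorithm that is already monotone. Bayesian reductions [9], [10] accept non-monotone algorithms, but use the type distribution or samples from it and give Bayesian truthfulness. They address computation. Here the assignment problem is easy and the obstacle is information.

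### B. Techniques

Feeding a black-box learner from queues of observations comes from work on delayed feedback [11]. Pricing a backlog comes from Lyapunov optimization [12].

Learning prices from observed choices is online inverse optimization [13]. Guarantees robust to suboptimal choices appear in [14], and horizon-free ones in [15], [16]. Our Lemma 1 is of this kind, and we claim no novelty for it. We prove the form we need by a perturbed-leader argument in the style of [17], [18]. In inverse optimization, the expert needs nothing from its imitator. Our expert is itself a learner and depends on the imitator for all its data.

## III. System Model

### A. Environment and Agents

An assignment $x\in\mathcal X\subset\{0,1\}^{N\times K}$ is a matching of agents to arms, possibly empty. Write $u_k(x)=\sum_nx_{n,k}$ and $f_n(x)=\sum_kx_{n,k}$.

An environment $\theta$ gives each arm $k$ a mean reward $\bar r_k\in[0,1]$ and a signal distribution $P_k$. Each pull of $k$ produces an independent signal from $P_k$. The signal may contain the reward, information about other arms, or nothing. This covers stochastic semi-bandits, structured bandits, side observations and partial monitoring.

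In slot $t$, agent $n$ privately knows row $n$ of the cost matrix $c^t\in[0,1]^{N\times K}$. Nature chooses a distribution $G^t$ from a set $\mathcal G$, and then $c^t\sim G^t$. Its choice may be randomized and may depend on past costs, assignments, payments and the signals that the principal has read. An *instance* is a pair $(\theta,\mathcal G)$, unknown to the principal. Costs are *i.i.d.* if $\mathcal G$ is a singleton, as in [1]. The entries of $c^t$ may be correlated.

### B. Algorithms and Mechanisms

An *algorithm* $\mathfrak B$ maps its history and the true matrix $c^t$ to a distribution on $\mathcal X$. It reads each signal immediately and ignores incentives.

A *mechanism* collects bids $\hat c^t\in[0,1]^{N\times K}$ and proposes an assignment $x^t$ with payments $y^t$. It may store signals unread. Agent $n$ receives $y_n^t-\sum_kc^t_{n,k}x^t_{n,k}$ by accepting and zero by declining.

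**Definition 1.** A mechanism is *truthful* if, after every history and for all bids of the others, bidding the true costs and accepting maximizes each agent's expected payoff in the current slot.

We evaluate mechanisms under this behavior.

### C. Efficiency and Fairness

The welfare of $x$ in slot $t$ is $S^t(x)=\bar r\cdot u(x)-\langle c^t,x\rangle$. Without caps, define

$$\Delta^t(x)=\max_{x'\in\mathcal X}S^t(x')-S^t(x)\in[0,2m],\qquad \mathtt{Reg}(T)=\sup\ \mathbb E\sum_{t=1}^T\Delta^t(x^t),$$

where the supremum is over nature's strategies for the given instance.

With caps $\phi\in[0,1]^N$ and i.i.d. costs, let $S^*$ be the supremum of expected one-slot welfare over randomized policies $x(c)$ satisfying $\mathbb Ef_n(x(c))\le\phi_n$ for all $n$. Following [1], define

$$\mathtt{Reg}(T)=TS^*-\mathbb E\sum_tS^t(x^t),\qquad \mathtt{Vio}(T)=\sum_n\mathbb E\Big(\sum_tf_n(x^t)-\phi_nT\Big)^+.$$

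The principal's profit is $\mathtt{Pro}(T)=\mathbb E\sum_t[\bar r\cdot u(x^t)-\sum_ny_n^t]$.

## IV. Mechanism Design

### A. Auction

Before the bids arrive, the mechanism fixes a range $\mathcal Y\subseteq\mathcal X$, arm prices $p\in\mathbb R^K$ and agent charges $\lambda\in\mathbb R^N$. Let

$$\mathcal L(x;\hat c)=p\cdot u(x)-\lambda\cdot f(x)-\langle\hat c,x\rangle,\qquad \mathcal L^\star(\hat c)=\max_{x\in\mathcal Y}\mathcal L(x;\hat c).$$

It proposes a maximizer $x$ and the Groves payments

$$y_n=\sum_k\hat c_{n,k}x_{n,k}+\mathcal L^\star(\hat c)-\mathcal L^\star(\mathbf 1,\hat c_{-n}),\tag{1}$$

where $(\mathbf 1,\hat c_{-n})$ replaces all bids of agent $n$ by one. In an *auction slot*, $\mathcal Y=\mathcal X$. In a *forced slot*, $\mathcal Y$ is a single assignment. If an agent ever declines, the mechanism idles in all later slots.

### B. Price Learner

For $\rho\in(0,1)$, let $\psi(a)=\min(\rho a,a)$. This function is increasing and satisfies

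$$\psi(a-a')\ge\rho a-a'\qquad(a,a'\ge0).\tag{2}$$

The learner $\mathrm{PL}(d,M,\rho)$ outputs $w^t\in[0,1]^d$ and then receives $g^t$ with $\|g^t\|_1\le M$. Its output is

$$w^t=\mathbb E_Z\Big[\arg\max_{w\in\mathcal W^t}\Big\{Z\cdot w+\sum_{s<t}\psi\big((w^s-w)\cdot g^s\big)\Big\}\Big].\tag{3}$$

The coordinates of $Z$ are independent, with density proportional to $\exp(-(1-\rho)|z|/(2M))$. The maximizer is almost surely unique. Except in Proposition 1, $\mathcal W^t=[0,1]^d$.

### C. Mechanism $\mathfrak A_1$: No Caps

Fix $\mathfrak B$ and $\varepsilon\in(0,1]$. Set $\rho=(1+\varepsilon)^{-1/4}$ and run $\mathrm{PL}(K,2m,\rho)$. Each arm has a first-in-first-out queue of unread signals, initially empty. Let $H_k^t$ be its length at the start of slot $t$, and define the bonus

$$\beta_k^t=2m\rho^{H_k^t}.$$

If some queue is empty, slot $t$ is a forced slot. Agent 1 pulls one such arm, the signal is stored, and $g^t=0$. Otherwise:

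1. Run the auction with $p=w^t+\beta^t$ and $\lambda=0$. Execute its outcome $x^t$ and store the signals.
2. Draw the assignment $b^t$ that $\mathfrak B$ would choose for costs $\hat c^t$.
3. Send $g^t=u(x^t)-u(b^t)$ to the price learner.
4. With probability $\rho^3$, *commit*: remove one signal from the queue of each arm in $b^t$, and append $\hat c^t$, $b^t$ and these signals to the history of $\mathfrak B$. Otherwise leave that history unchanged.

Because some slots are not committed, signals are consumed slightly more slowly than they are requested. This slack pays for the bonuses.

### D. Mechanism $\mathfrak A_2$: With Caps

With caps, we must also reproduce each agent's workload. Let $d=K+N$ and $z(x)=(u(x),-f(x))\in\mathbb Z^d$, whose coordinates sum to zero. Set

$$\eta=\varepsilon/8,\qquad \rho=1-\eta,\qquad H_0=\lceil d\ln(3mT^2)/\eta\rceil.$$

For $Q\in\mathbb R^d$ with zero sum, define

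$$J(Q)=\min\Big\{\sum_{i<j}\frac{\cosh(\eta F_{ij})-1}{\eta T}\ :\ F_{ij}=-F_{ji},\ \ \sum_jF_{ij}=Q_i\ \ \forall i\Big\}.\tag{4}$$

The program is feasible, and its objective is strictly convex and coercive. Its minimizer and Lagrange multipliers $\beta(Q)$ satisfy

$$\beta_i(Q)-\beta_j(Q)=\sinh(\eta F_{ij})/T.\tag{5}$$

The mechanism first pulls each arm $H_0$ times in $T_0=\lceil K/m\rceil H_0$ forced slots, stopping if the horizon ends, and stores the signals. It then starts $\mathrm{PL}(d,6m,\rho)$ with backlog $Q=0$. Each later slot proceeds as follows:

1. Run the auction with $(p,\lambda)=w^t+\beta(Q^t)$. Execute $x^t$ and store the signals.
2. Draw $b^t$ from $\mathfrak B$ and always commit. Set $Q^{t+1}=Q^t+z(b^t)-z(x^t)$.
3. Choose $v^t\in\arg\max_{x\in\mathcal X}\{w^t\cdot z(x)-\langle\hat c^t,x\rangle\}$, and send the price learner
$$g^t=z(x^t)-z(b^t)+4\eta\,[z(v^t)-z(b^t)].$$

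Lemma 2 shows that the signals needed in step 2 are always available.

## V. Performance Analysis

### A. Incentives

**Theorem 1.** *Both mechanisms are truthful, even for each realization of their randomness. Their payments satisfy $0\le y_n^t\le f_n(x^t)$.*

### B. The Price of Truthfulness

**Theorem 2.** *Suppose there are no caps. For every algorithm $\mathfrak B$, $\varepsilon\in(0,1]$, horizon $T$ and instance $(\theta,\mathcal G)$,*

$$\mathtt{Reg}_{\mathfrak A_1}(T)\le(1+\varepsilon)\,\mathtt{Reg}_{\mathfrak B}(T)+\frac{30mK}{\varepsilon}.$$

**Corollary 1.** *Fix $N,K$ and any class of instances with i.i.d. costs and no caps.*

*(i) The minimax regrets $R_T$ of algorithms and $R_T^{\rm tr}$ of truthful mechanisms satisfy*
$$R_T\le R_T^{\rm tr}\le R_T+11\sqrt{mKR_T}+30mK.$$

*(ii) If algorithms indexed by $T$ achieve $\limsup_T\mathtt{Reg}(T)/\ln T\le C(\theta,\mathcal G)$ on every instance in the class, then so do truthful mechanisms indexed by $T$.*

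When rewards are observed, the principal's deficit can be controlled too.

**Proposition 1.** *Suppose costs are i.i.d., there are no caps, $T\ge2$, and each signal contains the pull's realized reward in $[0,1]$. Write $R=\mathtt{Reg}_{\mathfrak B}(T)$. A truthful variant of $\mathfrak A_1$ has regret at most $(1+\varepsilon)R+35mK/\varepsilon$ and*
$$\mathtt{Pro}(T)\ge-4\sqrt{mKT\ln T}-O(R/\varepsilon+mK/\varepsilon^2).$$

The next bound applies to all truthful mechanisms, including those tailored to the given algorithm and class.

**Theorem 3.** *For all $N,K\ge1$ and $\varepsilon\in(0,1/48]$, there are a horizon $T=\Theta(K/\varepsilon^2)$, an algorithm $\mathfrak B$ and a finite class of instances such that every truthful mechanism satisfies*

$$\mathtt{Reg}(T)\ge(1+\varepsilon)\,\mathtt{Reg}_{\mathfrak B}(T)+\frac{K}{40000\,\varepsilon}$$

*on some instance in the class. These instances have no caps, uninformative signals and non-singleton $\mathcal G$.*

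### C. Fairness

**Theorem 4.** *Suppose costs are i.i.d. For every algorithm $\mathfrak B$, $\varepsilon\in(0,1]$, horizon, instance and caps $\phi$,*

$$\begin{aligned}\mathtt{Reg}_{\mathfrak A_2}(T)&\le\mathtt{Reg}_{\mathfrak B}(T)+\varepsilon\big[\mathtt{Reg}_{\mathfrak B}(T)+\mathtt{Vio}_{\mathfrak B}(T)\big]+\Xi,\\ \mathtt{Vio}_{\mathfrak A_2}(T)&\le\mathtt{Vio}_{\mathfrak B}(T)+\Xi,\end{aligned}$$

*where $\Xi=C(N+K)^2\ln((N+K)T)/\varepsilon$ and $C$ is an absolute constant.*

## VI. Conclusion

For finitely many stochastic arms, designing a per-slot truthful mechanism with small welfare regret reduces to designing an algorithm. The results do not cover agents who plan across slots, and we prove no profit bound for $\mathfrak A_2$. We also do not know whether the dependence on $\varepsilon$ is optimal for i.i.d. costs.

## Appendix A

**Proof of Theorem 1.** The range, prices and charges do not depend on the current bids. If agent $n$ bids $\hat c_n$ and accepts the outcome $x$, then (1) gives the payoff

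$$\mathcal L(x;c_n,\hat c_{-n})-\mathcal L^\star(\mathbf 1,\hat c_{-n})\le\mathcal L^\star(c_n,\hat c_{-n})-\mathcal L^\star(\mathbf 1,\hat c_{-n}).$$

Truthful bidding attains equality. The right side is nonnegative because $\mathcal L^\star$ is nonincreasing in the costs, so declining cannot help. The same monotonicity gives $y_n\ge0$. Finally, $\mathcal L^\star(\mathbf 1,\hat c_{-n})\ge\mathcal L(x;\mathbf 1,\hat c_{-n})$ gives $y_n\le f_n(x)$. $\square$

## Appendix B

**Proof of Theorem 2.** Fix a strategy of nature. Let $R=\mathtt{Reg}_{\mathfrak B}(T)$ and $D=2mK/(1-\rho)$, and let $n_0$ be the expected number of forced slots. With sums over auction slots, put

$$A=\mathbb E\sum\Delta^t(x^t),\quad B=\mathbb E\sum\Delta^t(b^t),\quad P_x=\mathbb E\sum\beta^t\cdot u(x^t),\quad P_b=\mathbb E\sum\beta^t\cdot u(b^t).$$

The mechanism's regret against this strategy is at most $A+2mn_0$. Steps I–III each give one inequality, and Step IV combines them.

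**Step I: The committed slots form a valid run of $\mathfrak B$.** No decision depends on the values of unread signals. By induction, conditional on everything else generated so far, those values are independent with laws $P_k$.

Whether slot $t$ is an auction slot is determined before $c^t$ is drawn, and the commit coin is independent of $(c^t,b^t)$. Hence, conditional on the past and on commitment, $c^t$ has law $G^t$, the assignment $b^t$ follows $\mathfrak B$, and its signals are fresh samples.

The intervening slots depend on signals only through the history of $\mathfrak B$. A randomized nature facing $\mathfrak B$ can therefore simulate them privately. Thus the committed slots are an initial segment of a run of $\mathfrak B$ on $(\theta,\mathcal G)$. Extend that run to $T$ steps. Since gaps are nonnegative,

$$\rho^3B=\mathbb E\sum_{t\text{ committed}}\Delta^t(b^t)\le R.\tag{6}$$

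**Step II: The queues.** Consider the nonnegative potential $\sum_k\beta_k^t/(1-\rho)$, which starts at $D$. Storing a signal of arm $k$ lowers it by $\beta_k^t$. Removing one later in the slot raises it by at most $\beta_k^t/\rho$.

A forced slot therefore lowers the potential by $2m$. In an auction slot, its expected increase given $x^t$ and $b^t$ is at most $\rho^2\beta^t\cdot u(b^t)-\beta^t\cdot u(x^t)$. Telescoping gives

$$2mn_0+P_x\le D+\rho^2P_b.\tag{7}$$

**Step III: The prices.** The auction could have chosen $b^t$, so $(w^t+\beta^t)\cdot g^t\ge\langle c^t,x^t-b^t\rangle$. Equivalently,

$$(w^t-\bar r)\cdot g^t\ge\big[\Delta^t(x^t)+\beta^t\cdot u(b^t)\big]-\big[\Delta^t(b^t)+\beta^t\cdot u(x^t)\big].$$

Both brackets are nonnegative. Lemma 1 gives $\sum_t\psi((w^t-\bar r)\cdot g^t)\le D$. Applying (2) yields

$$\rho(A+P_b)\le B+P_x+D.\tag{8}$$

**Step IV: Combination.** From (6)–(8),

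$$\rho A+2mn_0+\rho(1-\rho)P_b\le\rho^{-3}R+2D.\tag{9}$$

Hence $A+2mn_0\le(1+\varepsilon)R+2D/\rho$. We have $\rho\ge2^{-1/4}$, and concavity in $\varepsilon$ gives $1-\rho\ge(1-2^{-1/4})\varepsilon$. Thus $\rho(1-\rho)\ge2\varepsilon/15$ and $2D/\rho\le30mK/\varepsilon$. $\square$

**Proof of Corollary 1.** The assignment rule of a truthful mechanism defines an algorithm, so $R_T\le R_T^{\rm tr}$. For the upper bound, apply Theorem 2 to algorithms whose worst-case regrets approach $R_T$. Use $\varepsilon=\sqrt{30mK/R_T}$ if $R_T\ge30mK$, and $\varepsilon=1$ otherwise. For (ii), use $\varepsilon=(\ln T)^{-1/2}$ when $T\ge3$. $\square$

**Proof of Proposition 1.** Draw in advance an i.i.d. list of signals for each arm. Let $\tilde r_{k,i}$ be the mean of its first $i$ rewards. Let $U_k^t$ be the minimum of $1$ and the numbers $\tilde r_{k,i}+\sqrt{\ln T/i}$, where $i$ ranges up to the number of pulls of $k$ before slot $t$. The variant uses the nested boxes $\mathcal W^t=\prod_k[0,U_k^t]$ in (3). The proof of Theorem 1 is unchanged.

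**Step I: Regret.** The variant looks at stored signals, so we recheck (6). Conditional on all the lists, commitment is determined by the past and an independent coin. The costs and random choices supplied to $\mathfrak B$ in successive committed slots are therefore fresh draws, independent of the lists. Since $\mathfrak B$ consumes each list in order, (6) still holds.

By Hoeffding's inequality, with probability at least $1-2K/T$ we have $|\tilde r_{k,i}-\bar r_k|\le\sqrt{\ln T/i}$ for all $k$ and $i\le T$. On this event every box contains $\bar r$, and Lemma 1 applies. Otherwise each term $\psi(\cdot)$ is at most $2m$. The right sides of (8) and (9) thus grow by at most $4mK\le D/3$, which proves the regret bound.

**Step II: Profit.** In an auction slot, deleting agent $n$'s edge from $x^t$ gives a lower bound on $\mathcal L^\star(\mathbf 1,\hat c_{-n})$. By (1), $y_n^t\le\sum_kp_kx^t_{n,k}$. A forced slot costs the principal at most one. Hence

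$$-\mathtt{Pro}(T)\le n_0+P_x+\mathbb E\sum_{t\text{ auction}}(w^t-\bar r)\cdot u(x^t).$$

By (7) and (9), $n_0+P_x=O(R/\varepsilon+mK/\varepsilon^2)$. On the good event, an arm already pulled $i\ge1$ times has $w_k^t-\bar r_k\le2\sqrt{\ln T/i}$. There are at most $mT$ pulls, so Cauchy–Schwarz bounds the last sum by $4\sqrt{mKT\ln T}$. The bad event contributes at most $2mK$ in expectation. $\square$

## Appendix C

**Proof of Theorem 3.** We make a slightly higher cost weak evidence of a good arm. An algorithm can act on that evidence in the current slot, while a truthful mechanism cannot.

**Step I: The instances.** Let $\delta=4\varepsilon\le1/12$, $L=\lfloor1/(72\delta^2)\rfloor$ and $T=KL$. Then $T\ge K/(2304\varepsilon^2)$. Signals are constant, and $\bar r$ is drawn uniformly from $\{0,1\}^K$.

Divide time into $K$ blocks of length $L$. In block $k$, every cost except $c_{1,k}$ equals one. Let $\mu$ be the posterior probability of $\bar r_k=1$ given past costs. Set $\delta_\mu=\delta$ if $\mu\in[1/3,2/3]$, and $\delta_\mu=0$ otherwise. A slot is *active* with probability

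$$\pi_\mu=\frac1{8\mu(1-\mu)(1-\delta_\mu)}.$$

In an inactive slot, $c_{1,k}=1$. In an active slot, it is *high*, equal to $\mu+h$, with probability $(1-\mu)(1-\delta_\mu)+\delta_\mu\bar r_k$. Otherwise it is *low*, equal to $\mu$. We choose $h>0$ below.

Given the past and activity, let $q_H,q_L$ be the probabilities of the two costs, and let $\mu_H,\mu_L$ be the resulting posteriors. Bayes' rule gives

$$q_H(\mu_H-\mu)=q_L(\mu-\mu_L)=\delta_\mu\,\mu(1-\mu).\tag{10}$$

When $\mu\in[1/3,2/3]$, both probabilities are at least $1/3$, so $\mu$ moves by at most $\delta$. Outside this interval it does not move. Hence $\mu\in[1/4,3/4]$ always, and $\pi_\mu\le8/11$.

The set $\mathcal M$ of reachable posteriors is finite and does not depend on $h$. Choose $h\le\varepsilon/48$ so that $\mathcal M$ and $\mathcal M+h$ are disjoint. For each $\bar r$, let $\mathcal G$ consist of the cost distributions just described, over all $k$ and $\mu\in\mathcal M$.

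**Step II: The algorithm.** Let $\mathfrak B$ assign agent 1 to an arm $k$ with $c_{1,k}\in\mathcal M+h$, and idle if there is none.

If $\bar r_k=1$, it errs only on low costs. Its expected gap is $\pi_\mu\,\mu(1-\delta_\mu)(1-\mu)=1/8$. If $\bar r_k=0$, it errs only on high costs. Its expected gap is $\pi_\mu(1-\mu)(1-\delta_\mu)(\mu+h)\le1/8+h$. On every instance, therefore,

$$\mathtt{Reg}_{\mathfrak B}(T)\le T(1/8+h).\tag{11}$$

**Step III: Any truthful mechanism.** Given past costs, let $a_H,a_L$ be the probabilities of assigning agent 1 to arm $k$ at the high and low costs. They do not depend on $\bar r$, because signals are constant. The two cost matrices differ in only one entry. Adding agent 1's two incentive constraints gives $a_H\le a_L$.

All other agent–arm pairs contribute nonpositive welfare. By (10), expected welfare in an active slot is at most

$$a_Hq_H(\mu_H-\mu)+a_Lq_L(\mu_L-\mu)=(a_H-a_L)\,\delta_\mu\,\mu(1-\mu)\le0.$$

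The expected optimum in an active slot is at least $\mu(1-\mu)-h$. Thus the expected gap of a slot, given past costs, is at least $(1+\delta_\mu)/8-h$.

Within a block, $\mu$ is a martingale starting at $1/2$ with increments at most $\delta$. By Kolmogorov's inequality, it leaves $[1/3,2/3]$ with probability at most $36L\delta^2\le1/2$. So $\mathbb E\delta_\mu\ge2\varepsilon$ in every slot, and some $\bar r$ gives regret at least $T[(1+2\varepsilon)/8-h]$. On this instance, (11) yields

$$\mathtt{Reg}(T)-(1+\varepsilon)\mathtt{Reg}_{\mathfrak B}(T)\ge T\Big[\frac\varepsilon8-(2+\varepsilon)h\Big]\ge\frac{T\varepsilon}{16}\ge\frac K{40000\,\varepsilon}.\qquad\square$$

## Appendix D

**Proof of Theorem 4.** We express regret through nonnegative Lagrangian gaps, compare those gaps, and then compare workloads.

**Step I: Lagrangian gaps.** A policy that exceeds a cap can be repaired by randomly cancelling that agent's pulls. Each cancellation loses at most one unit of welfare. Hence

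$$S^*=\sup_{x(\cdot)}\ \min_{\lambda\in[0,1]^N}\mathbb E\big[S^t(x)-\lambda\cdot(f(x)-\phi)\big].$$

The attainable vectors $(\mathbb ES^t,\mathbb Ef)$ form a convex set. The minimax theorem gives $\lambda^*\in[0,1]^N$ with

$$S^*=\lambda^*\cdot\phi+\mathbb E\max_x\big[S^t(x)-\lambda^*\cdot f(x)\big].$$

Put $w^*=(\bar r,\lambda^*)\in[0,1]^d$. Let $\Gamma^t(x)\in[0,3m]$ be the amount by which $w^*\cdot z(x)-\langle c^t,x\rangle$ falls short of its maximum over $\mathcal X$. Every algorithm or mechanism satisfies

$$\mathbb E\sum_t\Gamma^t(x^t)=\mathtt{Reg}(T)+\lambda^*\cdot\mathbb E\sum_t\big[f(x^t)-\phi\big]\le\mathtt{Reg}(T)+\mathtt{Vio}(T).\tag{12}$$

**Step II: Comparing gaps.** Sums in this step are over auction slots. Define

$$\sigma^t=w^t\cdot[z(v^t)-z(b^t)]-\langle c^t,v^t-b^t\rangle\in[0,3m].\tag{13}$$

Lemma 2 writes $\beta(Q^t)\cdot[z(x^t)-z(b^t)]=Y_+^t-Y_-^t$, with $Y_\pm^t\ge0$ and $Y_-^t\le\sigma^t$. Optimality of $x^t$ and definition (13) give, respectively,

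$$\begin{aligned}(w^t-w^*)\cdot[z(x^t)-z(b^t)]&\ge\Gamma^t(x^t)-\Gamma^t(b^t)-Y_+^t+Y_-^t,\\ (w^t-w^*)\cdot[z(v^t)-z(b^t)]&=\sigma^t+\Gamma^t(v^t)-\Gamma^t(b^t)\ge\sigma^t-\Gamma^t(b^t).\end{aligned}$$

Add $4\eta$ times the second line to the first. By (2) and Lemma 1,

$$\rho\sum\big[\Gamma^t(x^t)+Y_-^t+4\eta\sigma^t\big]\le\sum\big[(1+4\eta)\Gamma^t(b^t)+Y_+^t\big]+\frac{6md}\eta.\tag{14}$$

Since $J\ge0$ and $J(0)=0$, telescoping the drift bound in Lemma 2 gives

$$\sum Y_+^t\le\frac{1+\eta}{1-\eta}\sum Y_-^t+m.$$

For $\eta\le1/8$, we have $\frac{1+\eta}{1-\eta}-\rho\le\frac{3\eta}{1-\eta}\le4\eta\rho$. Together with $Y_-^t\le\sigma^t$, this removes all $Y$ and $\sigma$ terms from (14). As $(1+4\eta)/\rho\le1+\varepsilon$,

$$\sum\Gamma^t(x^t)\le(1+\varepsilon)\sum\Gamma^t(b^t)+O(md/\varepsilon).\tag{15}$$

**Step III: Comparing workloads.** After slot $t$, the queue of arm $k$ has length $H_0-Q_k^{t+1}$, which is nonnegative by Lemma 2. Thus $\mathfrak B$ receives i.i.d. costs and consumes each arm's i.i.d. signals in order. For the analysis, extend this valid run to $T$ steps by adding at most $T_0$ steps.

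Let $W_{\mathfrak A},W_{\mathfrak B}\in\mathbb Z^N$ be the total workloads in the two runs. The forced slots contain at most $KH_0$ pulls. The auction slots leave a discrepancy of at most $H_0$ per agent. The extension contains at most $mT_0\le2KH_0$ pulls. Hence

$$\|W_{\mathfrak A}-W_{\mathfrak B}\|_1\le3dH_0.\tag{16}$$

Since $dH_0=O(d^2\ln(dT)/\varepsilon)$, this proves the violation bound.

Let $\Gamma_{\mathfrak A},\Gamma_{\mathfrak B}$ be the expected total gaps. The forced slots contribute at most $3mT_0\le6KH_0$. By (15),

$$\Gamma_{\mathfrak A}\le(1+\varepsilon)\Gamma_{\mathfrak B}+O(dH_0).$$

The equality in (12), together with (16), gives

$$\mathtt{Reg}_{\mathfrak A_2}(T)-\mathtt{Reg}_{\mathfrak B}(T)\le\Gamma_{\mathfrak A}-\Gamma_{\mathfrak B}+3dH_0\le\varepsilon\Gamma_{\mathfrak B}+O(dH_0).$$

Bounding $\Gamma_{\mathfrak B}$ by the inequality in (12) proves the regret bound. $\square$

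## Appendix E: Lemma 1 and Lemma 2

**Lemma 1.** *Let $[0,1]^d\supseteq\mathcal W^1\supseteq\mathcal W^2\supseteq\cdots$ be nonempty closed boxes. For every sequence with $\|g^t\|_1\le M$ and every $w\in\mathcal W^T$, rule (3) satisfies*

$$\sum_{t=1}^T\psi\big((w^t-w)\cdot g^t\big)\le\frac{dM}{1-\rho}.$$

**Proof of Lemma 1.** Put $\mathcal W^{T+1}=\mathcal W^T$. Let $h_t(\zeta)$ be the maximum value in (3) when $Z=\zeta$. This function is convex and Lipschitz. It is differentiable almost everywhere, and its gradient is then the unique maximizer. In particular, $w^t=\mathbb E\nabla h_t(Z)$. All expectations below are over $Z$ alone.

**Step I: We show that $\mathbb Eh_{t+1}(Z)\le\mathbb Eh_t(Z)$.** Write $g=g^t$ and define the convex function

$$j_\zeta(s)=h_t(\zeta-sg)+s\,w^t\cdot g.$$

For $s\in[\rho,1]$ we have $\psi(a)\le sa$, so $h_{t+1}(\zeta)\le j_\zeta(s)$. Let $s^*$ minimize $j_\zeta$ on $[\rho,1]$. Almost everywhere, $j_\zeta'\le0$ on $(\rho,s^*)$ and $j_\zeta'\ge0$ on $(s^*,1)$. Therefore

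$$h_{t+1}(\zeta)-h_t(\zeta)\le\int_0^{s^*}j_\zeta'(s)\,ds=\int_0^\rho j_\zeta'(s)^+\,ds-\int_0^1j_\zeta'(s)^-\,ds.\tag{17}$$

Let $\xi(\zeta)=(w^t-\nabla h_t(\zeta))\cdot g$. Then $j_\zeta'(s)=\xi(\zeta-sg)$ for almost every $(\zeta,s)$. Since $\mathbb E\xi(Z)=0$, its positive and negative parts have the same expectation $\nu$.

For $s\in[0,1]$, the ratio of the densities of $Z-sg$ and $Z$ lies between $e^{-(1-\rho)/2}$ and $e^{(1-\rho)/2}$. By Fubini's theorem, the expectation of (17) is at most

$$\nu\big(\rho\,e^{(1-\rho)/2}-e^{-(1-\rho)/2}\big)\le0,$$

because $\rho\le e^{-(1-\rho)}$.

**Step II: Telescoping.** Using $\mathbb EZ=0$ and Step I,

$$\sum_{t\le T}\psi\big((w^t-w)\cdot g^t\big)\le\mathbb Eh_{T+1}(Z)\le\mathbb Eh_1(Z)\le\sum_i\mathbb EZ_i^+=\frac{dM}{1-\rho}.\qquad\square$$

**Lemma 2.** *In every auction slot of $\mathfrak A_2$, there are $Y_+^t,Y_-^t\ge0$ with*

$$\beta(Q^t)\cdot[z(x^t)-z(b^t)]=Y_+^t-Y_-^t,\qquad Y_-^t\le\sigma^t,$$

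$$J(Q^{t+1})-J(Q^t)\le(1+\eta)Y_-^t-(1-\eta)Y_+^t+2m\eta/T.\tag{18}$$

*Moreover, $\|Q^{t+1}\|_\infty\le H_0$.*

**Proof of Lemma 2.** We omit the slot index.

**Step I: Alternating components.** The symmetric difference of $x$ and $b$ consists of at most $2m$ vertex-disjoint alternating paths and cycles. Switching any subset of these components, in either matching, gives another matching.

Switching component $\ell$ from $b$ to $x$ changes $z$ by a vector $a_\ell$. This vector is zero for a cycle. For a path it is $e_j-e_i$, where $i,j$ are the suitably ordered endpoints. Put $Y_\ell=\beta(Q)\cdot a_\ell$ and $Y_\pm=\sum_\ell Y_\ell^\pm$. This gives the stated identity.

Let $\gamma_\ell$ be the change in $w\cdot z(\cdot)-\langle c,\cdot\rangle$ caused by the same switch. Optimality of $x$ gives $\gamma_\ell+Y_\ell\ge0$, so $Y_\ell^-\le\gamma_\ell^+$. Switching in $b$ exactly the components with $\gamma_\ell>0$ shows that $\sum_\ell\gamma_\ell^+\le\sigma$. Hence $Y_-\le\sigma$.

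**Step II: Drift.** Let $F$ attain $J(Q)$. For each path with $a_\ell=e_j-e_i$, increase $F_{ij}$ by one and decrease $F_{ji}$ by one. The affected pairs are distinct, and the resulting flow is feasible for the new backlog. By (5), $Y_\ell=-\sinh(\eta F_{ij})/T$.

For real $a$ and $0<\eta\le1$, the addition formula gives

$$\cosh(a+\eta)-\cosh a\le\eta\sinh a+(e^\eta-1-\eta)\cosh a\le\eta\sinh a+\eta^2(1+|\sinh a|).$$

Each path thus changes the objective in (4) by at most $-Y_\ell+\eta|Y_\ell|+\eta/T$. Summing over paths proves (18).

**Step III: Backlog.** Since $Y_-\le3m$ and $\eta\le1/8$, inequality (18) shows that $J$ grows by at most $4m$ per slot. So $J\le4mT$ throughout, and every optimal flow satisfies $\cosh(\eta F_{ij})\le1+4\eta mT^2\le\frac32mT^2$. It follows that $|F_{ij}|\le\ln(3mT^2)/\eta$, and $|Q_i|\le\sum_j|F_{ij}|\le H_0$. $\square$
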